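# Exact solvability of the inverse optimization problem for algebraic load sharing patterns

Claude

*Autonomous unpublished manuscript*

**Introduction**: Suppose that muscles with moment arms $r_i>0$ share a joint moment $M$ by solving

$$\sum_i r_iF_i=M,\qquad \sum_i J(F_i)\to \text{minimum}.$$

Siemieński [1] showed how to construct $J$ from one force-force function $F_j=h(F_k)$ with $r_j<r_k$, $h(0)=0$ and $0<h'(0)<1$. The derivative $J'$ obeys Schröder's equation

$$J'(h(x))=(r_j/r_k)\,J'(x),\tag{1}$$

and Koenigs's limit of the iterates $h_n$ supplies the solution

$$J'=C\kappa^p,\qquad \kappa(x)=\lim_{n\to\infty}\frac{h_n(x)}{h'(0)^n},\qquad p=\frac{\log(r_j/r_k)}{\log h'(0)}.\tag{2}$$

He observed that the other force-force functions of the joint are then fractional iterates of $h$, and that some nonlinear $h$ allow exact evaluation of the limit. Later work on such inverse problems has addressed uniqueness [2, 3]. We ask how far exact evaluation can go.

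We accept as exact any *differentially algebraic* (DA) function, meaning a solution of a nontrivial polynomial differential equation. This class contains the elementary, elliptic and hypergeometric functions. It is closed under arithmetic, composition, inversion and integration.

When $h$ or its inverse is rational, the question is settled by Ritt [4] and by Becker and Bergweiler [5]. A pattern as simple as $(1+F_j)^3=(1+F_k)^2$ is of neither kind. For general algebraic $h$, the closest result we know is a partial one of Di Vizio and Fernandes [6, Theorem 5.1]. It asserts that a DA function $\kappa$ satisfies a first-order equation with an unspecified algebraic coefficient, and it does not determine which $h$ occur. We do not use it, for a reason given in the last example. Algebraic relations between two inverse Koenigs functions of rational maps, without derivatives, were studied by Pakovich [7].

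**Objective**: To determine all algebraic $h$ with $h(0)=0$ and $0<h'(0)<1$ for which (2) is DA. They form three families (Theorem 1), which extends Ritt's theorem from rational to algebraic functions. For every other such $h$ we prove two obstructions:

- No nonconstant real-analytic $J$ satisfying (1) is DA (Corollary 1).
- Each force-force function predicted by (2) is either algebraic or not DA, and it is algebraic for at most countably many ratios of moment arms (Theorem 2 and Corollary 2).

All statements concern sufficiently small forces.

**Methods**: A differential equation for $\kappa$ is first reduced to a Schwarzian equation. Its local exponents give weights to the points of an algebraic curve on which $h$ acts as a correspondence. If the two degrees of the correspondence differ, the weights produce an invariant differential. If they agree, the weights exclude branch points and produce a function meromorphic in the whole plane.

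*Setting.* Let $\mathcal P$ be the algebraically closed field of convergent Puiseux series in $z$. Fix $a\in\mathbb C$ with $|a|>1$, together with a logarithm of $a$. The automorphism $\sigma:z^s\mapsto a^sz^s$ commutes with $\theta=z\,d/dz$. Since the numbers $a^s$, $s\in\mathbb Q$, are distinct, we have:

(E) Every finite-dimensional $\sigma$-stable complex subspace of $\mathcal P$ is spanned by monomials. The fixed field of $\sigma$ is $\mathbb C$.

Call a nonconstant $x\in\mathcal P$ *admissible* if $\sigma x$ is algebraic over $\mathbb C(x)$. The algebraic closure $\mathcal A$ of $\mathbb C(x)$ in $\mathcal P$ then satisfies $\sigma\mathcal A=\mathcal A$. Call $x$ *special* if $\mathcal A$ contains one of

$$z,\qquad \exp(\beta z^s),\qquad \wp(z^s),$$

where $s>0$ is rational, $\beta\ne0$ is complex, and $\wp$ is the Weierstrass function of some lattice. Special series are DA.

An *algebraic pattern* is a continuous real algebraic function $h$ on $[0,\epsilon)$ with $h(0)=0$ and $0<h'(0)<1$. For suitable $N$, the function $h(u^N)^{1/N}$ is holomorphic at $u=0$. Koenigs's theorem applied to it shows that $\kappa$ and its inverse $\Phi(z)=z+\cdots$ are convergent Puiseux series. With $a=1/h'(0)$ we have $\Phi=h(\sigma\Phi)$, so $\Phi$ is admissible.

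*Derivations commuting with $\sigma$.* Let $x_1,\dots,x_m$ be admissible, and let $\mathcal F$ be the smallest algebraically closed $\theta$-stable subfield of $\mathcal P$ containing them and $\mathbb C$. Then $\sigma\mathcal F=\mathcal F$. The map

$$u\mapsto \hat u=\sum_{k\ge0}(\theta^ku)\,t^k/k!$$

is a ring homomorphism $\mathcal F\to\mathcal F[[t]]$. For a derivation $D$ of $\mathcal F$ over $\mathbb C$, acting on coefficients, put

$$v(D)=\bigl(D\hat x_1/\hat x_1',\ \dots,\ D\hat x_m/\hat x_m'\bigr),$$

where primes denote $d/dt$. Let $W=\mathbb C[[t]]$, with the bracket $[u,w]=uw'-u'w$, and let $\mathfrak g=\{v(D):D\sigma=\sigma D\}$.

**Lemma 1.** *The set $\mathfrak g$ is a Lie subalgebra of $W^m$. Suppose that the elements $\theta^kx_i$ with $0\le k<n_i$ are algebraically independent, where $0\le n_i\le\infty$. Then $\mathfrak g$ has an element whose $i$-th component has arbitrarily prescribed coefficients of $t^k$, for all $i$ and $k<n_i$. If those elements form a transcendence basis of $\mathcal F$, this element of $\mathfrak g$ is unique.*

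*Proof.* Apply $D$ and $d/dt$ to the irreducible relation between $\hat x_i$ and $\widehat{\sigma x_i}$. This shows that $v_i(D)$ does not change when $x_i$ is replaced by $\sigma x_i$. Hence $v(\sigma D\sigma^{-1})=\sigma v(D)$, and (E) gives $\mathfrak g\subset W^m$. If $D$ and $E$ commute with $\sigma$, then $DE\hat x_i=v_i(E)\,(v_i(D)\hat x_i')'$. Thus $v([D,E])=[v(E),v(D)]$.

Well-order all the $\theta^kx_i$ so that the given ones come first and $k$ increases for each fixed $i$. Those that are transcendental over their predecessors form a transcendence basis $\mathcal B$, on which a derivation can be prescribed freely. The coefficient of $t^k$ in $v_i(D)$ equals $D(\theta^kx_i)/(k!\,\theta x_i)$ plus a linear combination of values of $D$ at earlier elements of $\mathcal B$. So exactly one $D$ has prescribed coefficients at the positions belonging to $\mathcal B$. If these coefficients are complex numbers, $\sigma D\sigma^{-1}$ has the same ones and therefore equals $D$. ∎

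The reduction to a Schwarzian equation goes back to Ritt [4]. Its connection with Lie's classification of vector fields on a line appears in Casale [8]. We give a proof valid in our setting. Write

$$S(u)=\frac{\theta^3u}{\theta u}-\frac32\Bigl(\frac{\theta^2u}{\theta u}\Bigr)^2.$$

**Lemma 2.** *If $x$ is admissible and DA, there is $c\in\mathbb C$ such that $q_x=(S(x)+c)/(\theta x)^2$ lies in $\mathcal A$.*

*Proof.* Take $m=1$. For some $n\geq 1$, the elements $x,\dots,\theta^{n-1}x$ form a transcendence basis of $\mathcal F$. If $n=1$, then $\mathcal F=\mathcal A$ and any $c$ works.

Let $n\ge2$. By Lemma 1, $\mathfrak g$ has a basis $v(D_j)=\varepsilon_j=t^j+O(t^n)$, $0\le j<n$, and has no nonzero element that is $O(t^n)$. Since $[\varepsilon_{n-2},\varepsilon_{n-1}]=t^{2n-4}+\cdots$, we get $n\le3$. If $n=3$ and $\varepsilon_2=t^2+bt^3+\cdots$, then $[\varepsilon_1,\varepsilon_2]=t^2+2bt^3+\cdots$ must equal $\varepsilon_2$, so $b=0$. In both cases the constant $c=\varepsilon_1'''(0)/2$ satisfies

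$$\varepsilon_j'''(0)=2c\,\varepsilon_j'(0)\qquad(1\le j<n).$$

If $D\hat x=\varepsilon\hat x'$ and $\varepsilon(0)=0$, comparison of coefficients gives

$$Dx=0,\qquad D\theta x=\varepsilon'(0)\,\theta x,\qquad DS(x)=\varepsilon'''(0)+2\varepsilon'(0)S(x).$$

Hence $D_jq_x=(\varepsilon_j'''(0)-2c\,\varepsilon_j'(0))/(\theta x)^2=0$ for $1\le j<n$. These $n-1$ derivations are independent over $\mathcal F$, so they span the derivations of $\mathcal F$ over $\mathbb C(x)$. Thus $q_x$ is algebraic over $\mathbb C(x)$. ∎

*The correspondence.* Fix an admissible $x$. A *function field* will mean a finitely generated field $L$ with $\mathbb C\subsetneq L\subset\mathcal A$. Put $L_i=\sigma^iL$ and $L_{[i,j]}=L_iL_{i+1}\cdots L_j$. Let $X$ and $Y$ be the compact Riemann surfaces of $L$ and $L_0L_1$. The inclusion and $\sigma$ define maps $f,g:Y\to X$, respectively. We regard $R\in Y$ as an edge from $f(R)$ to $g(R)$.

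For function fields $L,L'\subset L''$, the index $(L:L')=[L'':L']/[L'':L]$ is independent of $L''$. It is multiplicative in chains and invariant under $\sigma$. Therefore the rational number

$$\Delta=\Delta(\sigma)=(L:\sigma L)=\deg g/\deg f$$

does not depend on $L$, and $\Delta(\sigma^2)=\Delta(\sigma)^2$.

An *eigenform* is a nonzero differential $\omega=u\,dx$, $u\in\mathcal A$, such that $\sigma\omega\in\mathbb C\omega$.

**Lemma 3.** *If there is an eigenform, then $x$ is special.*

*Proof.* We may assume $z\notin\mathcal A$. By (E), every eigenform is a multiple of some $z^s\,dz/z$ with $s\in\mathbb Q$. The quotient of two eigenforms lies in $\mathcal A$, so all of them are multiples of a single $\omega=z^s\,dz/z$.

Choose $L$ so that $\omega$ is a meromorphic differential on $X$. Then $g^*\omega=a^sf^*\omega$. Let $X^\circ$ be the complement of its poles, and let $\Pi\subset\mathbb C$ be the $\mathbb Q$-span of its periods on $X^\circ$. If $\Pi=0$, some $A\in L$ satisfies $\theta A=z^s$. This forces $s\ne0$ and $z\in\mathcal A$. So $\Pi\ne0$.

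By the classical theory of abelian differentials, every real cohomology class on $X^\circ$ is the real part of a unique differential that is holomorphic on $X^\circ$ and has at most simple poles, with purely imaginary residues. For each $\mathbb Q$-linear map $\ell:\mathbb C\to\mathbb R$, let $\eta_\ell$ be the differential of this kind with

$$\operatorname{Re}\oint\eta_\ell=\ell\Bigl(\oint\omega\Bigr)$$

on all cycles. The $\eta_\ell$ form a real vector space of dimension $\dim_{\mathbb Q}\Pi$. Uniqueness on $Y$ gives $g^*\eta_\ell=f^*\eta_{\tilde\ell}$, where $\tilde\ell(\xi)=\ell(a^s\xi)$. Their complex span is thus $\sigma$-stable. By (E) it is spanned by eigenforms, so it equals $\mathbb C\omega$.

Consequently $\omega$ has at most simple poles, and $\dim_{\mathbb Q}\Pi\le2$. Looking at the point of $X$ defined by $z=0$, we obtain $s\ge0$.

If $\dim_{\mathbb Q}\Pi=1$, choose $\beta\ne0$ so that the periods of $\beta\omega$ lie in $2\pi i\mathbb Z$. Then $A=\exp\int\beta\omega$ belongs to $L$, and $\theta A=\beta z^sA$. The case $s=0$ would make $A$ a nonconstant monomial, which is excluded. So $s>0$ and $\exp(\beta z^s/s)\in\mathcal A$.

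If $\dim_{\mathbb Q}\Pi=2$, both $\omega$ and $i\omega$ have imaginary residues. So $\omega$ is holomorphic and $s>0$. Its periods form a group of rank two that spans $\mathbb C$ over $\mathbb R$, hence a lattice. For that lattice, $\wp(\int\omega)=\wp(z^s/s)$ belongs to $L$. Rescaling the lattice finishes the proof. ∎

*Weights.* For the rest of this section, $x$ is admissible and DA. Taking a root of $z$ as the new variable, we may assume that $x$ is meromorphic at $0$. With $c$ from Lemma 2, put $q_u=(S(u)+c)/(\theta u)^2$ for every nonconstant $u\in\mathcal A$. The chain rule for the Schwarzian derivative $\{u,w\}$ gives

$$q_u\,(du/dw)^2=q_w+\{u,w\},\qquad q_{\sigma u}=\sigma q_u.\tag{3}$$

Let $L$ contain $x$ and $q_x$. By (3), any function field containing some $L_i$ is closed under $u\mapsto q_u$. Let $P$ be a point of its Riemann surface, and let $u$ be a local parameter at $P$ taken from that field.

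Call $P$ *ordinary* if $q_u$ has no pole at $P$. All but finitely many points are ordinary. If the value of $1+2u^2q_u$ at $P$ is the square of a positive rational number, let $\alpha(P)$ be that number. In all other cases, including a pole, let $\alpha(P)=0$. Ordinary points have $\alpha=1$.

Suppose that $w$ is a local parameter at a point above $P$ with ramification index $e$. Then $w^2\{u,w\}$ takes the value $(1-e^2)/2$ there. By (3), the value of $1+2w^2q_w$ is $e^2$ times that of $1+2u^2q_u$. So $\alpha$ is well defined, and

$$\alpha(R)=e_f(R)\,\alpha(f(R))=e_g(R)\,\alpha(g(R))\qquad(R\in Y),\tag{4}$$

where $e_f$ and $e_g$ are the ramification indices of $f$ and $g$.

The next proof uses an invariant divisor class, a device also found in Krishnamoorthy [9].

**Lemma 4.** *If $x$ is admissible and DA, and $\Delta\ne1$, then there is an eigenform.*

*Proof.* Put $B_X=\sum_{P\in X}(\alpha(P)-1)P$, and define $B_Y$ likewise. Let $N$ clear the denominators, and let $K_X$, $K_Y$ be the canonical classes. By (4) and the Riemann–Hurwitz formula, the class $E=NK_X-NB_X$ satisfies

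$$f^*E=NK_Y-NB_Y=g^*E.$$

Since $\deg f\ne\deg g$, it has degree zero.

The kernel of $f^*-g^*:\operatorname{Pic}^0X\to\operatorname{Pic}^0Y$ is finite. Otherwise its tangent space would supply a nonzero antiholomorphic form $\eta$ with $f^*\eta=g^*\eta$. Integrating the pullbacks of $\eta\wedge\bar\eta$ would then give $\deg f=\deg g$.

So $E$ is torsion, and after replacing $N$ by a multiple we have $E=0$. There is then an $N$-fold differential $u\,(dx)^N$ with divisor $NB_X$. Both of its pullbacks have divisor $NB_Y$, so they are proportional. Thus $u^{1/N}dx$ is an eigenform. ∎

For $\Delta=1$ we need the following theorem of Chatzidakis and Hrushovski [10, Theorem 1.8], stated for the base field $\mathbb C$.

(CH) If $\sigma x$ is algebraic over $\mathbb C(x)$, there is a finite tuple $\mathbf y$ in $\mathbb C(x,\sigma x,\sigma^2x,\dots)$ such that $x$ is algebraic over $\mathbb C(\mathbf y)$ and $\sigma\mathbf y\in\mathbb C(\mathbf y,\sigma^n\mathbf y)$ for every $n\ge1$.

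The count that ends the next proof is a weighted form of one in Bellaïche [11, Scholium 2.1.2].

**Lemma 5.** *If $x$ is admissible, DA and meromorphic at $0$, and $\Delta=1$, then $\mathcal A$ contains a nonconstant function meromorphic on all of $\mathbb C$.*

*Proof.* Start with $L=\mathbb C(x,q_x,\mathbf y)$, and let $y$ be a nonconstant entry of $\mathbf y$. The degrees $[L_{[0,k+1]}:L_{[0,k]}]$ are nonincreasing in $k$. Replacing $L$ by $L_{[0,k]}$ for large $k$ makes them all equal. Then $L_{[i,j]}$ and $L_jL_{j+1}$ are linearly disjoint over $L_j$.

Induction in (CH) gives $\sigma^i\mathbf y\in\mathbb C(\mathbf y,\sigma^n\mathbf y)$ for $0\le i\le n$. Hence

$$y\in L_{-l}L_n\qquad(l,n\ge0).\tag{5}$$

A point of the surface of $L_{[i,j]}$ determines, by restriction, a path $P_i\to\dots\to P_j$ in $X$. By linear disjointness, the point can be lifted to $L_{[i,j+1]}$ so as to continue the path along any prescribed edge leaving $P_j$.

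*Claim: if $P_i$ and $P_j$ are ordinary, then $L_iL_j$ is unramified over $L_i$ at that point.* Take local parameters $u\in L_i$ and $w\in L_j$. There are power series $Z=u+\cdots$ in $u$ and $\tilde Z=w+\cdots$ in $w$ with $\{Z,u\}=-q_u$ and $\{\tilde Z,w\}=-q_w$. By (3), $\{\tilde Z,u\}=\{Z,u\}$, so $\tilde Z$ is a Möbius function of $Z$. Therefore $w$ is a power series in $u$, which proves the claim.

Suppose now that $y$ has a finite radius of meromorphy. Choose a point $\zeta$ on the boundary circle across which $y$ does not continue meromorphically. The elements of $L$ are meromorphic germs, obtained by composing functions on $X$ with a nonconstant holomorphic germ $\psi:(\mathbb C,0)\to X$. Take $l$ so large that $\psi$ is defined and unramified at $a^{-l}\zeta$, and $P_{-l}=\psi(a^{-l}\zeta)$ is ordinary. Expansion at $\zeta$ identifies the completion of $L_{-l}$ at this point with $\mathbb C((z-\zeta))$.

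Since $y$ is algebraic over $L_{-l}$, it has a convergent Puiseux expansion at $\zeta$. By the choice of $\zeta$, this expansion contains a fractional power. It therefore defines a point of the surface of $L_{-l}(y)$ that is ramified over $L_{-l}$. Lift this point to $L_{[-l,0]}$, obtaining a path $P_{-l}\to\dots\to P_0$.

Let $\Sigma$ be the set of endpoints of all paths from $P_0$, including $P_0$ itself. Each $P_n\in\Sigma$ comes from a further lift to some $L_{[-l,n]}$. By (5), $L_{-l}L_n$ is ramified over $L_{-l}$ at that lift. The claim shows that $P_n$ is not ordinary. Thus $\Sigma$ is finite and contains no ordinary point. Moreover, $\alpha>0$ on $\Sigma$, by (4) and $\alpha(P_{-l})=1$.

By construction, $f^{-1}\Sigma\subset g^{-1}\Sigma$. Since $\deg f=\deg g$, formula (4) gives

$$\sum_{f^{-1}\Sigma}\alpha=\deg f\sum_\Sigma\alpha=\deg g\sum_\Sigma\alpha=\sum_{g^{-1}\Sigma}\alpha.$$

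All terms are positive, so $f^{-1}\Sigma=g^{-1}\Sigma$. Every edge ending in $\Sigma$ therefore starts in $\Sigma$. Going backwards from $P_0$ puts the ordinary point $P_{-l}$ in $\Sigma$, a contradiction. ∎

**Results and conclusions**: The first result lists every algebraic pattern whose Koenigs limit is DA.

**Theorem 1.** *Let $h$ be an algebraic pattern, or an algebraic function holomorphic at $0$ with $h(0)=0$ and $0<|h'(0)|<1$. Its Koenigs limit $\kappa$ is DA if and only if one of the functions*

$$\kappa,\qquad \exp(\beta\kappa^s),\qquad \wp(\kappa^s)\tag{6}$$

*is algebraic, for some rational $s>0$, complex $\beta\ne0$ and Weierstrass function $\wp$.*

Repelling fixed points are covered by passing to $h^{-1}$. The theorem also gives a gap: such a $\kappa$ satisfies a polynomial differential equation of order at most one, or none at all.

*Proof.* Take $a=1/h'(0)$ and $x=\Phi=\kappa^{-1}$. Condition (6) says that $x$ is special, and it implies that $\kappa$ is DA.

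Conversely, let $\kappa$, and hence $x$, be DA. If $\Delta\ne1$, Lemmas 4 and 3 show that $x$ is special. If $\Delta=1$, take $y$ from Lemma 5, after passing to a root of $z$ if necessary, and put $L=\mathbb C(y,\sigma y)$.

By Picard's theorem, a compact Riemann surface that receives a nonconstant holomorphic map from $\mathbb C$ has genus at most one. This applies to $L$ and to $L_0L_1$. If $L$ has genus one, so does $L_0L_1$. The holomorphic differential of $L$ is then an eigenform, and Lemma 3 applies.

Otherwise $L=\mathbb C(w)$, with $w$ meromorphic on $\mathbb C$. Both $y$ and $\sigma y$ are rational functions of $w$, of the same degree because $\Delta=1$. The Nevanlinna characteristic satisfies $T(\rho,G(w))=\deg G\cdot T(\rho,w)+O(1)$ for rational $G$. Therefore

$$T(|a|\rho,y)=T(\rho,y)+O(1).$$

It follows that $T(\rho,y)=O(\log\rho)$, so $y$ is rational and $z\in\mathcal A$. ∎

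Equation (1) has solutions other than (2), obtained by multiplying $J'$ by suitable periodic functions of $\log\kappa$. They make no further pattern exactly solvable. The proof uses the idea, due to Boshernitzan and Rubel [12], of one differential equation shared by all iterates.

**Corollary 1.** *Let $h$ be an algebraic pattern whose irreducible equation $Q(x,h)=0$ has degree $d_1$ in $x$ and $d_2$ in $h$. Suppose that (1), with $0<r_j<r_k$, holds for some nonconstant DA function $J$ that is real-analytic on an interval $(0,\epsilon)$. Then one of the functions (6) is algebraic. Moreover, either*

- *$d_1=d_2$ and $\kappa$ is algebraic, or*
- *$d_1<d_2$ and $h'(0)$ is a rational power of $d_1/d_2$.*

*Proof.* By (1), the function $\phi=J'$ is nonconstant. Its derivatives generate a field of finite transcendence degree $\nu$. Put $N=2\nu+3$. The points $(\phi',\dots,\phi^{(N)})(x)$ lie on an algebraic variety $V\subset\mathbb C^N$ of dimension at most $\nu$.

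Differentiate the identity $\phi(h_n(x))=(r_j/r_k)^n\phi(x)$ repeatedly. On the dense set where $\phi'(h_n(x))\ne0$, this expresses

$$h'(0)^{-n}\bigl(h_n',\dots,h_n^{(N)}\bigr)(x)$$

as the value of one fixed rational map $V\times V\times\mathbb C^2\to\mathbb C^N$. The domain has dimension less than $N$, so these values lie on a hypersurface independent of $n$ and $x$. For small $x>0$ the limit (2) converges with all derivatives. Hence $(\kappa',\dots,\kappa^{(N)})$ lies on the same hypersurface, and Theorem 1 applies.

Computing $\Delta$ with $L=\mathbb C(\Phi)$ gives $\Delta=d_2/d_1$. If $\kappa$ is algebraic, the choice $L=\mathbb C(z)$ gives $\Delta=1$.

In the other two cases put $b=a^s>1$, and let $G$ be $\exp$ or $\wp$. Then $G(bw)$ is algebraic over $\mathbb C(G(w))$. Translation by multiples of a primitive period of $G$ therefore produces only finitely many functions from $G(bw)$. As $b$ is real, it must be rational, say $b=n/l$. Both functions lie in $\mathbb C(G(w/l))$, where their degrees are $n$ and $l$ for $\exp$, and $n^2$ and $l^2$ for $\wp$. So $\Delta$ equals $a^s$ or $a^{2s}$. ∎

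We turn to the other muscles of the joint. Call series *differentially independent* if they and all their $\theta$-derivatives are algebraically independent over $\mathbb C$. The next proof is a Goursat-type argument, of the kind used by Kolchin [13] for algebraic groups.

**Theorem 2.** *Let $x_1,\dots,x_m$ be admissible for the same $a$, $|a|>1$, and let none of them be special. If every two of them are algebraically independent, then they are differentially independent.*

*Proof.* We need three facts about $W$.

1. If $w(0)\ne0$, the map $k\mapsto[w,k]=w^2(k/w)'$ is onto.
2. If $u(0)=0$, the map $k\mapsto[u,k]$ is not onto, because $[u,k]=-k(0)\,(u'(0)+u''(0)t)+O(t^2)$.
3. $W$ is simple. Indeed, a nonzero ideal is closed under $[1,\cdot]=d/dt$, so it contains some $w$ with $w(0)\ne0$, and fact 1 applies.

The proof of Theorem 1 uses only admissibility, so no $x_i$ is DA. By Lemma 1, $\mathfrak g$ projects onto each factor of $W^m$. For $i\ne j$, the set

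$$I_{ij}=\{v_i:\ v\in\mathfrak g,\ v_j=0\}$$

is therefore an ideal of $W$. If it were zero, $v_j\mapsto v_i$ would be a well-defined surjective homomorphism $W\to W$. Since $x_i$ and $x_j$ are algebraically independent, Lemma 1 gives $v\in\mathfrak g$ with $v_i(0)=0$ and $v_j(0)=1$. By fact 1, $[v_j,\cdot]$ is onto, so $[v_i,\cdot]$ would be onto as well, contrary to fact 2. Hence $I_{ij}=W$.

Fix $i$, and suppose $m\ge2$. For each $j\ne i$, choose an element of $\mathfrak g$ whose $j$-th component vanishes. Let its $i$-th component be $1$ for the first such $j$, and $t$ for the rest. Since $[1,t]=1$, the iterated bracket of these elements has $i$-th component $1$ and all other components zero. Bracketing it with $\mathfrak g$ gives the whole $i$-th factor.

Thus $\mathfrak g=W^m$. For every $N$, the linear map $D\mapsto(D\theta^kx_i)_{i\le m,\,k<N}$ then has rank $mN$ over $\mathcal F$. So these $mN$ elements are algebraically independent. ∎

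**Corollary 2.** *Let $h$ be an algebraic pattern for which no function (6) is algebraic. Let finitely many muscles share small positive loads according to the objective (2).*

*(a) Every force-force function of the joint is either algebraic or not DA.*

*(b) It is algebraic for at most countably many values of the ratio of the two moment arms.*

*(c) If at least one force-force function is not algebraic, then no muscle force is a DA function of $M$.*

*Proof.* The Lagrange conditions $J'(F_i)=\mu r_i$ give $F_i=\Phi(r_i^{1/p}z)$, where $z=(\mu/C)^{1/p}$. Each $F_i$ is admissible and not special.

(a) If two forces $x,y$ are algebraically independent, they are differentially independent by Theorem 2. The derivative $d^ky/dx^k$ equals $\theta^ky/(\theta x)^k$ plus terms involving only lower derivatives of $y$ and derivatives of $x$. So $x,y,dy/dx,\dots$ are algebraically independent.

(b) Write $\Phi$ as a series in $z^{1/N}$, and fix $d$. Linear dependence of the series $\Phi(z)^i(\Phi(bz)/b)^j$, $0\le i,j\le d$, is expressed by the vanishing of minors that are polynomials in $b^{1/N}$. If it held for infinitely many $b>0$, it would hold at $b=0$. There $\Phi(bz)/b$ becomes $z$, so $\Phi$ would be algebraic. Thus each $d$ allows only finitely many $b$.

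(c) Group the forces into classes under algebraic dependence. There are at least two classes. The moment $\sum r_jF_j$ carried by a class is nonconstant and algebraic over each of its members, so it is admissible and not special. Apply Theorem 2 to $F_i$ and the moments of the classes not containing $F_i$. It follows that $M$ and $F_i$ are differentially independent, and we conclude as in (a). ∎

All three families of Theorem 1 occur in load sharing. Examples are

$$J'(F)=\frac{F}{\sqrt{1-F^2}},\qquad J'(F)=\log(1+F),\qquad J'(F)=\int_0^F\frac{du}{\sqrt{1-u^4}}.$$

The first gives an algebraic pattern for every ratio $r_j/r_k<1$, and the other two for every rational such ratio.

A change of one coefficient can destroy exact solvability. Consider

$$h(x)=\gamma\bigl((1+x)^{2/3}-1\bigr),\qquad 0<\gamma<3/2,$$

for which $d_1=2$, $d_2=3$ and $h'(0)=2\gamma/3$. At $\gamma=1$ the limit is $\log(1+x)$. If $\gamma$ is not a rational power of $2/3$, for instance $\gamma=3/4$, Corollary 1 shows that no nonconstant real-analytic $J$ satisfying (1) is DA.

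For such $\gamma$, add a third muscle with moment arm $\sqrt{r_jr_k}$. Under (2), its force is the half-iterate of $h$ evaluated at $F_k$. If the half-iterate were algebraic, $\Delta=3/2$ would be the square of a rational number. By Corollary 2, this force-force function satisfies no polynomial differential equation either.

Finally, Theorem 1 does not extend to multipliers of modulus one. Let $j$ be the modular invariant, and put

$$\Phi(z)=\Bigl(j\Bigl(i\,\frac{1+z}{1-z}\Bigr)-1728\Bigr)^{1/2},\qquad a=\frac{2+i}{2-i}.$$

Then $\Phi$ has a simple zero at $0$, and $a$ is not a root of unity. Multiplying $z$ by $a$ acts on the argument of $j$ by $\tau\mapsto(2\tau+1)/(2-\tau)$. The modular equation of level 5 therefore makes $h=\Phi\circ(a\Phi^{-1})$ algebraic. Its linearizing function satisfies a polynomial differential equation of order three, and by Mahler [14] none of lower order. The statement in the arXiv version of [6, Theorem 5.1] allows this multiplier, so it needs an additional hypothesis. Theorem 1 shows that $|h'(0)|\ne1$ is enough.

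Within the hypotheses of [1], the three families (6) thus exhaust the algebraic patterns that can be solved in DA terms. Transcendental patterns, and patterns with $h'(0)=0$ or $h'(0)=1$, are not treated here.
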